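# Diffusion maps of a closed manifold with Gaussian noise: Operator-norm convergence and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**We study the density-normalized diffusion operator $A$, built with a Gaussian kernel of variance $\varepsilon$, for data that have a smooth positive density on a closed smooth submanifold of $\mathbb{R}^n$ and are corrupted by isotropic Gaussian noise of variance $\sigma^2$. We work with the integral operator and do not treat sampling error. For $t$ bounded away from zero, we show that $A^{t/\varepsilon}$ approximates the heat operator of the manifold, lifted by nearest-point projection, with error $O(\varepsilon+\sigma^4/\varepsilon)$ in operator norm. The constant depends on bounds for the embedding but not on $n$, and the rate is attained on the circle. For every fixed manifold, the Laplace–Beltrami spectrum is recovered as $\varepsilon\to0$ if and only if $\sigma^4/\varepsilon\to0$. At the threshold, the limiting spectrum is that of a Fokker–Planck operator on $\mathbb{R}^n$ whose potential is proportional to the squared distance to the manifold.**

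Diffusion maps describe a data set through the powers of a local Markov operator. Coifman *et al.* (1) introduced a normalization of this operator that removes the density of the data. Their Theorem 2.1 states that $A^{t/\varepsilon}=e^{-t\Delta_0}+O(\varepsilon^{1/2})$ on each fixed space of bandlimited functions, where $\Delta_0$ is a multiple of the Laplace–Beltrami operator. They consider data lying approximately along a submanifold, but the theorem makes no allowance for deviations from it. In this paper, we determine how large Gaussian deviations can be. The critical amplitude is $\varepsilon^{1/4}$, far above the width $\varepsilon^{1/2}$ of the kernel. Below it, we obtain the optimal rate, with no restriction to bandlimited functions.

For clean data on a closed manifold, much has been proved since ref. 1. The bias is of order $\varepsilon$ (2, 3), and there are operator and spectral bounds on tori (4), uniform heat kernel bounds (5), and a semiclassical analysis of geodesic ball walks (6). Cheng and Wu (7) recently approximated the heat semigroup on all bounded functions, with bias $O(\varepsilon\log(1/\varepsilon))$. We do not claim the noiseless rate as new.

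For noisy data, Coifman and Lafon (2) observed that the construction is stable while the perturbation is smaller than the kernel width. The same ratio governs the recent bounds of Ageev and Aizenbud (8) for the unnormalized graph Laplacian, and it can be relaxed by first averaging the data (9). Other results use concentration in high dimension, under conditions that link the noise level to $n$ (10, 11). Closest in spirit is the work of Kokot *et al.* (12), who show that at a constant noise level the low-frequency eigenpairs of the Laplacian of the thickened manifold still reflect its geometry. We study instead the normalized kernel operator itself, for all relative sizes of $\sigma$ and $\varepsilon$. To our knowledge, the threshold, the critical limit, and the dimension-free rate are new.

## Diffusion Maps of Noisy Data

**Construction of the Operator.** Let $\mathcal M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$. Let $p$ be a smooth positive probability density on it. We write $\Delta_0$ for one half of the nonnegative Laplace–Beltrami operator, $0=\lambda_0<\lambda_1\le\dots$ for its eigenvalues, $\phi_j$ for its orthonormal eigenfunctions, and $h_t$ for the kernel of $H_t=e^{-t\Delta_0}$. Set $\|f\|_k=\|(1+\Delta_0)^{k/2}f\|_{L^2(\mathcal M)}$ and $K=d+10$.

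We identify $\mathcal M$ with its image under a smooth isometric embedding $\iota=(\iota_1,\dots,\iota_n)$ such that

$$\sum_{i=1}^n\|\iota_i\|_K^2\le\Lambda^2,\qquad |\iota(a)-\iota(b)|\ge \frac{d_{\mathcal M}(a,b)}{\Lambda}.\qquad\textbf{[1]}$$

Every such embedding satisfies Eq. **1** for some $\Lambda$. Unless stated otherwise, constants depend only on the intrinsic manifold $\mathcal M$, on $p$, and on $\Lambda$. In particular, they do not depend on $n$.

A data point is $X+\sigma\xi$, where $X$ has density $p$ and $\xi$ is an independent standard Gaussian vector in $\mathbb R^n$. Let $q$ be its law. We apply the normalization of ref. 1 to $q$ without modification.

> **The Normalized Diffusion Operator.**
> 1. Let $k_\varepsilon(x,y)=e^{-|x-y|^2/2\varepsilon}$ and $p_\varepsilon(x)=\int k_\varepsilon(x,y)\,q(dy)$.
> 2. Set $\displaystyle Au(x)=\frac{\int k_\varepsilon(x,y)\,u(y)\,p_\varepsilon(y)^{-1}q(dy)}{\int k_\varepsilon(x,y)\,p_\varepsilon(y)^{-1}q(dy)}$.

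Let $\nu$ be the reversible measure of $A$, scaled to have mass $\operatorname{vol}\mathcal M$. On $L^2(\nu)$, the operator $A$ is self-adjoint and compact, with $0\le A\le I$ (compactness is checked after Lemma 1). We write its eigenvalues, in decreasing order, as $\exp(-\varepsilon\lambda_j^{\varepsilon,\sigma})$.

Let $\theta(x)$ be a measurable choice of nearest point of $\mathcal M$ to $x$, and let $D(x)=|x-\theta(x)|^2/2$. The lifted heat operator is

$$\widehat H_tu(x)=\int h_t(\theta(x),\theta(y))\,u(y)\,\nu(dy).$$

For $\sigma=0$, the measure $\nu$ lives on $\mathcal M$ and $\theta$ is the identity there.

**Convergence to the Heat Kernel.** The relevant parameters are

$$s=\sigma^2,\quad S=s+\varepsilon,\quad r=\frac{sS}{\varepsilon},\quad \tau^2=\varepsilon+r,\quad \kappa=\frac r{\tau^2},\quad \rho=\frac{r\tau^2}{r+\tau^2}.\qquad\textbf{[2]}$$

Thus $r/2\le\rho\le r$, and $\tau^2=\varepsilon+\sigma^2+\sigma^4/\varepsilon$ is comparable to $\varepsilon+\sigma^4/\varepsilon$. To see why $r$ appears, think of a flat manifold. In the normal directions, $q/p_\varepsilon$ is a Gaussian of variance $s$ divided by one of variance $S$, and hence a Gaussian of variance $r$. The normalization therefore widens the noise.

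**Theorem 1.** *There is $\tau_0>0$ such that the following hold for all $\varepsilon>0$ and $\sigma\ge0$ with $\tau\le\tau_0$. Here $m\ge0$ is an integer and $t=m\varepsilon$.*

*(i) For every $t_0>0$,*

$$\sup_{t\ge t_0}\|A^m-\widehat H_t\|_{L^2(\nu)\to L^2(\nu)}\le C(t_0)\Big(\varepsilon+\frac{\sigma^4}{\varepsilon}\Big).$$

*(ii) For each $j$ and all $\tau\le\tau_j$, we have $|\lambda_j^{\varepsilon,\sigma}-\lambda_j|\le C_j\tau^2$. Moreover, $\phi_j\circ\theta$ lies within $C_j\tau^2$, in $L^2(\nu)$, of the span of the eigenfunctions of $A$ whose indices $i$ satisfy $\lambda_i=\lambda_j$.*

*(iii) For all $t\ge0$ and smooth $f$,*

$$\|A^m(f\circ\theta)-(H_tf)\circ\theta\|_{L^2(\nu)}\le C\tau^2\|f\|_K .$$

*The same bound, multiplied by $1+t$, holds pointwise on a neighborhood of $\mathcal M$ that contains the data point with probability at least $1-2e^{-c/\sigma^2}$.*

For example, if $\sigma\le\sqrt\varepsilon$, the error is $O(\varepsilon)$, as it is for clean data. The typical length $\sigma\sqrt n$ of the noise vector is unrestricted and may exceed the diameter of $\mathcal M$.

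**The Threshold.** The next two results show that neither the condition on the noise nor the rate can be improved.

**Theorem 2.** *Fix $\mathcal M\subset\mathbb R^n$ and $p$, and let $\varepsilon\to0$ with $\sigma^4/\varepsilon\to r_0\in[0,\infty]$. For each $j$, the limit of $\lambda_j^{\varepsilon,\sigma}$ is*

- *$\lambda_j$, if $r_0=0$;*
- *the $j$th eigenvalue of $-\frac12\Delta_{\mathbb R^n}+r_0^{-1}\nabla D\cdot\nabla$ on $L^2(e^{-2D/r_0}dx)$, if $0<r_0<\infty$;*
- *zero, if $r_0=\infty$.*

*For an arbitrary function $\sigma(\varepsilon)$ and any $t>0$, the following are equivalent as $\varepsilon\to0$: (a) $\sigma^4/\varepsilon\to0$; (b) $\lambda_j^{\varepsilon,\sigma}\to\lambda_j$ for all $j$; (c) $\|A^{\lfloor t/\varepsilon\rfloor}-\widehat H_t\|\to0$.*

**Proposition 3.** *For the uniform density on the unit circle in $\mathbb R^2$,*

$$\lambda_1^{\varepsilon,\sigma}=\frac12+\frac\rho2+\frac\varepsilon4+O(\tau^3).$$

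*Hence $\lambda_1^{\varepsilon,\sigma}-\lambda_1\ge\tau^2/4-O(\tau^3)$, and the rates in parts (i) and (ii) of Theorem 1 are attained.*

The proofs combine a local expansion with a global confinement estimate. Expansions of the noisy density near $\mathcal M$ appear in ref. 13, and diffusions forced onto a manifold by a large drift are studied in ref. 14. Our corrector follows the usual method of homogenization (15). For confinement, we adapt the use of hypercontractivity to bound Schrödinger operators from below (16, 17).

## Local Analysis of the Diffusion

In this section and the next two, $\tau$ is small and $\sigma>0$. For $\sigma=0$, the same arguments apply with $\kappa=\rho=0$, with no normal variable, and with every tube equal to $\mathcal M$. In that case the weight $\omega$ below is $(2\pi\varepsilon)^{d/2}p/p_\varepsilon$, and Lemma 4 is not needed.

Let $G_\varepsilon$ be convolution with the Gaussian density of covariance $\varepsilon I$, and put $\Psi_x(b)=|x-b|^2/2$. Since variances add under convolution,

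$$w(x)=\frac{\int_{\mathcal M}e^{-\Psi_x/s}p}{\int_{\mathcal M}e^{-\Psi_x/S}p},\qquad Au=\frac{G_\varepsilon(wu)}{G_\varepsilon w},\qquad d\nu\propto w\,G_\varepsilon w\,dx.\qquad\textbf{[3]}$$

Unmarked norms and inner products are those of $L^2(\nu)$, and $\mathcal E(u)=\varepsilon^{-1}\langle u,(I-A)u\rangle$.

**A Tube Adapted to High Dimension.** We measure a vector by its effect on $\mathcal M$, through the seminorm $N(h)=\|h\cdot\iota\|_K$. The quadratic form $N^2$ has trace at most $\Lambda^2$. Therefore $N(h)\le\Lambda|h|$, and Jensen's inequality gives

$$\mathbb E\exp\big(N(\xi)^2/4\Lambda^2\big)\le\sqrt2\qquad\textbf{[4]}$$

for a standard Gaussian vector in any subspace. By the Sobolev inequality, $\|h\cdot\iota\|_{C^{10}}\le CN(h)$. In particular, the derivatives of $\iota$ up to order 10 are bounded.

Let $P_b$ and $P_b^\perp$ be the tangential and normal projections at $b$, and let $\mathrm{II}_b$ be the second fundamental form. Then $|P_bh|\le CN(h)$ and

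$$\nabla\Psi_x(b)=-P_b(x-b),\qquad\nabla^2\Psi_x(b)=I-(x-b)\cdot\mathrm{II}_b .$$

The normal map $(b,\zeta)\mapsto b+\zeta$ has Jacobian $g(b,\zeta)=\det(I-\zeta\cdot\mathrm{II}_b)$, and $|g|\le C(1+N(\zeta))^d$. Define

$$z(x)=x-\theta(x),\qquad \ell(x)=N(z(x)),\qquad U_\delta=\{\ell<\delta\}.$$

If $z$ is normal at $a$, Taylor's formula gives $|z\cdot(b-a)|\le CN(z)d_{\mathcal M}(a,b)^2$. By Eq. **1**, we can thus fix $\delta>0$ so that $N(z)<6\delta$ implies

$$\Psi_{a+z}(b)-\Psi_{a+z}(a)\ge c\,d_{\mathcal M}(a,b)^2,\qquad\|z\cdot\mathrm{II}_a\|\le\tfrac12 .$$

It follows that $U_{6\delta}$ is open and that $(a,z)$ are smooth coordinates on it.

Let $|F|_k$ be the least constant such that the $i$th derivative of $F$ on $U_{5\delta}$, in directions $h_1,\dots,h_i$, is at most $|F|_kN(h_1)\cdots N(h_i)$ for $0\le i\le k$. Differentiating $\nabla\Psi_x(\theta(x))=0$ shows that $\theta$ and $z$ have four derivatives bounded in this sense, the values of $z$ being measured by $N$. Integrating along segments, we obtain for $x\in U_{4\delta}$ and $N(h)\le c$

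$$x+h\in U_{5\delta},\qquad d_{\mathcal M}(\theta(x+h),\theta(x))+|\ell(x+h)-\ell(x)|\le CN(h).\qquad\textbf{[5]}$$

By Eqs. **4** and **5**, the data point lies in $U_{2\delta}$ with probability at least $1-2e^{-c/\sigma^2}$. We fix a cutoff $\chi$ that is a smooth nonincreasing function of $\ell^2$, equal to 1 on $U_{2\delta}$ and to 0 outside $U_{3\delta}$.

We use Laplace's method in the following classical form. Suppose that $\Phi(0)=0$, that $\Phi(v)\ge c|v|^2$ on a fixed ball of $\mathbb R^d$, and that $\Phi$ is bounded in $C^6$. Let $\alpha$ be supported in that ball, let $Q=\nabla^2\Phi(0)$ have inverse $(Q^{ij})$, and put $\mathcal I(\alpha)=(2\pi h)^{-d/2}\int e^{-\Phi/h}\alpha\,dv$. Then

$$\mathcal I(\alpha)=(\det Q)^{-1/2}\alpha(0)+O(h\|\alpha\|_{C^2}).\qquad\textbf{[6]}$$

If $\alpha(0)\ge c$ and $\|\alpha\|_{C^4}\le C$, then, with derivatives taken at 0 and repeated indices summed,

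$$\frac{\mathcal I(\alpha f)}{\mathcal I(\alpha)}=f(0)+h\Big(\tfrac12Q^{ij}f_{ij}+Q^{ij}f_i(\log\alpha)_j-\tfrac12Q^{ij}Q^{kl}f_i\Phi_{jkl}\Big)+O(h^2\|f\|_{C^4}).\qquad\textbf{[7]}$$

Indeed, after the substitution $v=\sqrt h\,y$, the integral is an even function of $\sqrt h$ whose derivatives are dominated by Gaussian integrals. The same argument allows Eq. **6** to be differentiated in parameters on which $\Phi$ and $\alpha$ depend with bounded derivatives.

**The Effective Weight.** Write $w=(s/S)^{d/2}e^{-D/r}\omega$.

**Lemma 1.** *For all $\varepsilon,s>0$ and all $x$,*

$$0\le-\log w(x)-\frac{D(x)}r\le C\frac\varepsilon S\Big(\log\big(2+\tfrac1s\big)+\log(1+N(x))\Big).\qquad\textbf{[8]}$$

*Moreover, $\omega\le(4/\kappa)^{d/2}$ everywhere, and $|\omega-1|_4\le C\tau^2$ for small $\tau$.*

*Proof.* Put $Z_h(x)=\int_{\mathcal M}e^{-(\Psi_x-D(x))/h}p$. Since $1/s-1/S=1/r$, we have $w=e^{-D/r}Z_s/Z_S$. Monotonicity and Jensen's inequality give $Z_s\le Z_S\le Z_s^{s/S}$, so that $Z_s^{\varepsilon/S}\le Z_s/Z_S\le1$. The function $\Psi_x$ is $C(1+N(x))$-Lipschitz on $\mathcal M$, whence $Z_s\ge c\min\{1,s/(1+N(x))\}^d$. This proves Eq. **8**, and also $\omega\le(S/s)^{d/2}$.

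If $s\ge\varepsilon$, then $S/s\le2$. If $s<\varepsilon$, then $\kappa\le r/\varepsilon\le4s/S$. In both cases $S/s\le4/\kappa$.

On $U_{5\delta}$, apply Eq. **6** in normal coordinates at $\theta(x)$, with $x$ as a parameter. The part of $\mathcal M$ away from $\theta(x)$ contributes $O(e^{-c/h})$, together with its derivatives. We get

$$(2\pi h)^{-d/2}Z_h=p(\theta)\,g(\theta,z)^{-1/2}+O(h)$$

in the norm $|\cdot|_4$. Now take the quotient of the cases $h=s$ and $h=S$, and use $S\le\tau^2$. ∎

Completing a square gives, for any $a\in\mathbb R^n$,

$$G_\varepsilon\big(e^{-|\cdot-a|^2/2r}F\big)(x)=\kappa^{n/2}e^{-|x-a|^2/2\tau^2}\,\mathbb EF\big(a+\kappa(x-a)+\sqrt{\kappa\varepsilon}\,\xi\big).\qquad\textbf{[9]}$$

For any fixed $\varepsilon,\sigma>0$, Eq. **8** shows that $\nu$ is finite. Eqs. **8** and **9**, with $a=\theta(x)$, show that $w/G_\varepsilon w\to0$ at infinity. Since $A$ is unitarily equivalent to $(w/G_\varepsilon w)^{1/2}G_\varepsilon(w/G_\varepsilon w)^{1/2}$, it is compact and positive.

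**One Step of the Walk.** For $x=a+z\in U_{5\delta}$, let $u(b)=z\cdot b$, and define

$$Vf(x)=\tfrac{1+\kappa}2\,u_{ij}f_{ij}+\tfrac{1+2\kappa}2\,f_iu_{ikk}-\kappa f_i\,\partial_i(\operatorname{tr}\nabla^2u),\qquad\textbf{[10]}$$

with derivatives in normal coordinates at $a$. We need only two properties of $Vf$: it is linear in $z$, and $|Vf|_2\le C\|f\|_{C^4}$. Let $\gamma_a$ be the law of $\sqrt\rho\,P_a^\perp\xi$.

**Lemma 2.** *Let $x=a+z\in U_{4\delta}$ and $x'=a+\kappa z$. Let $Y$ be the next position of the walk started at $x$.*

*(a) $\mathbb P(\ell(Y)>\ell(x)+\delta/2)\le Ce^{-c/\varepsilon}$, and $\mathbb E(e\cdot(Y-x'))^2\le C\varepsilon$ for every unit vector $e$.*

*(b) $AF(x)=F(x')+O\big(\varepsilon(\|F\|_\infty+|F|_2)\big)$.*

*(c) $A(f\circ\theta)(x)=f(a)-\varepsilon\Delta_0f(a)+\varepsilon Vf(x)+O\big(\varepsilon(\ell^2+\tau^2)\|f\|_{C^4}\big)$.*

*(d) After multiplication by a constant, $d\nu=\varpi(a,z)\,\gamma_a(dz)\,da$ on $U_{4\delta}$, where $c\le\varpi\le C$ and*

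$$\varpi=1-\tfrac{1+\kappa}2\,z\cdot\operatorname{tr}\mathrm{II}_a+O(\ell^2+\tau^2).$$

*Proof.* *Reduction to $\mathcal M$.* The normal map is a bijection from $\{(b,\zeta):\theta(b+\zeta)=b\}$ onto $\mathbb R^n$. We use it to change variables in Eq. **3**, and complete the square in $\zeta$. Set

$$\Phi(b)=(1-\kappa)\big(\Psi_x(b)-D(x)\big)+\tfrac\kappa2|\nabla\Psi_x(b)|^2\ge0,$$

$$\zeta_b=P_b^\perp\big(\kappa(x-b)+\sqrt{\kappa\varepsilon}\,\xi\big),\qquad Y_b=b+\zeta_b .$$

For normal $\zeta$,

$$\frac{|x-b-\zeta|^2}{2\varepsilon}+\frac{|\zeta|^2}{2r}=\frac{D(x)}{\tau^2}+\frac{\Phi(b)}\varepsilon+\frac{|\zeta-\kappa P_b^\perp(x-b)|^2}{2\kappa\varepsilon}.$$

Hence $G_\varepsilon(wF)(x)$ equals $e^{-D(x)/\tau^2}I_x(F)$ times a factor independent of $x$ and $F$, where

$$I_x(F)=(2\pi\varepsilon)^{-d/2}\int_{\mathcal M}e^{-\Phi(b)/\varepsilon}\,\mathbb E\big[\mathbf 1_{\theta(Y_b)=b}\,(\Omega F)(Y_b)\big]\,db\qquad\textbf{[11]}$$

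and $\Omega(y)=\omega(y)|g(\theta(y),z(y))|$. In particular, $AF(x)=I_x(F)/I_x(1)$.

*Localization.* We have $N(\zeta_b)\le C\sqrt\kappa\,(1+N(\xi))$. If $\theta(Y_b)=b$ and $Y_b\notin U_{5\delta}$, this forces $\kappa^{-1/2}\le C(1+N(\xi))$. By Lemma 1, the integrand in Eq. **11** therefore always satisfies $\Omega(Y_b)\le C(1+N(\xi))^{2d}$. Next,

$$Y_b-x'=e_b+\sqrt{\kappa\varepsilon}\,P_b^\perp\xi,\qquad e_b=(1-\kappa)(b-a)+\kappa\nabla\Psi_x(b),$$

and $|e_b|^2\le C\Phi(b)$ by convexity.

Choose constants $\delta_1\ll\delta_2\ll\delta$, and let $\mathcal G=\{\sqrt\varepsilon N(\xi)\le\delta_1\}$. Let $\vartheta(b)$ be a cutoff equal to 1 within distance $\delta_2/2$ of $a$ and supported within distance $\delta_2$. Suppose that $\mathbb EF(Y_b)^2\le C$ for all $b$. There are three cases.

- The complement of $\mathcal G$ contributes $O(e^{-c/\varepsilon})$ to Eq. **11**, by Eq. **4** and Hölder's inequality.
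- The points with $|e_b|\ge\delta_1$ contribute $O(e^{-c/\varepsilon})$, because $\Phi\ge c\delta_1^2$ there.
- In the remaining case, $N(Y_b-x')\le C\delta_1$. By Eq. **5**, the condition $\theta(Y_b)=b$ then implies $\vartheta(b)=1$.

Conversely, on $\mathcal G$ and on the support of $\vartheta$, we have $N(\zeta_b-\kappa z)\le\delta/2$. There $\theta(Y_b)=b$ and $\ell(Y_b)\le\ell(x)+\delta/2$. Consequently,

$$I_x(F)=(2\pi\varepsilon)^{-d/2}\int e^{-\Phi/\varepsilon}\alpha_F\,db+O(e^{-c/\varepsilon}),\qquad\alpha_F(b)=\vartheta(b)\,\mathbb E\big[\mathbf 1_{\mathcal G}(\Omega F)(Y_b)\big].\qquad\textbf{[12]}$$

On the support of $\vartheta$, we have $\Phi\ge c\,d_{\mathcal M}(a,b)^2$ uniformly in $\kappa$, because $\nabla^2\Psi_x(a)\ge I/2$. On $\mathcal G$, the first four derivatives of $Y_b$ in $b$ are bounded.

*Expansion.* The event $\mathcal G$ is invariant under $\xi\mapsto-\xi$. Taylor's formula thus gives $\alpha_F(a)=(\Omega F)(x')+O(\varepsilon|F|_2)$, and Eq. **6** yields

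$$I_x(F)=(\det Q)^{-1/2}(\Omega F)(x')+O\big(\varepsilon(\|F\|_\infty+|F|_2)\big),\qquad Q=\nabla^2\Phi(a).$$

This proves (b) and shows that $I_x(1)\ge c$. The first claim of (a) now follows from Eq. **12**. For the second, take $F(y)=(e\cdot(y-x'))^2$ and note that $\alpha_F(b)\le C(d_{\mathcal M}(a,b)^2+\varepsilon)$.

For (c), we have $\alpha_{f\circ\theta}=f\alpha_1$, so Eq. **7** applies. In normal coordinates $v$ at $a$, the metric and the volume density are Euclidean up to $O(|v|^2)$, and

$$\Psi_x-D(x)=\tfrac12|v|^2-(u-u(a))+O(|v|^4),\qquad\nabla u(a)=0.$$

Therefore

$$Q_{ij}=\delta_{ij}-(1+\kappa)u_{ij}+O(\ell^2),\qquad\Phi_{ijk}=-(1+2\kappa)u_{ijk}+O(\ell^2).$$

Lemma 1 and the symmetry of $\mathcal G$ give $\alpha_1(b)=\det(I-\kappa(x-b)\cdot\mathrm{II}_b)+O(\tau^2)$ in $C^1$ near $a$. Since $\mathrm{II}=\nabla^2\iota$ takes normal values,

$$(\log\alpha_1)_i(a)=-\kappa\,\partial_i(\operatorname{tr}\nabla^2u)+O(\ell^2+\tau^2).$$

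Substitution in Eq. **7** gives (c).

Finally, $1/r+1/\tau^2=1/\rho$, so $d\nu\propto e^{-D/\rho}\omega(x)I_x(1)\,dx$. Part (d) follows with

$$\varpi=g(a,z)\,(\det Q)^{-1/2}\,g(a,\kappa z)\,(1+O(\tau^2)).\qquad∎$$

Until the end of the proof of Theorem 1, we normalize $\nu$ as in part (d). Define $J:L^2(\mathcal M)\to L^2(\nu)$ by $Jf=\chi\,(f\circ\theta)$. The term of $\varpi$ that is odd in $z$ integrates to zero. Eq. **4** then gives

$$J^*J=I+O(\tau^2),\qquad\int_{U_{4\delta}}\ell^4\,d\nu\le C\tau^4,\qquad\nu(U_{4\delta}\setminus U_\delta)\le Ce^{-c/\tau^2}.\qquad\textbf{[13]}$$

**The Corrector.** The term $Vf$ in Lemma 2(c) is only of order $\tau$ in $L^2(\nu)$, so we remove it. Put $f^\sharp=f\circ\theta+\tau^2Vf$ on $U_{5\delta}$ and $f^\sharp=0$ elsewhere, and let $Tf=\chi f^\sharp$.

We have $Vf(x')=\kappa Vf(x)$ and $\varepsilon+\kappa\tau^2=\tau^2$. Also,

$$\|H_\varepsilon f-f+\varepsilon\Delta_0f\|_\infty\le C\varepsilon^2\|f\|_K,\qquad\|H_\varepsilon f-f\|_{C^2}\le C\varepsilon\|f\|_K .$$

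Lemma 2 therefore gives

$$|Af^\sharp-(H_\varepsilon f)^\sharp|\le C\varepsilon(\ell^2+\tau^2)\|f\|_K\quad\text{on }U_{4\delta}.\qquad\textbf{[14]}$$

**Lemma 3.** *For smooth $f$,*

$$\|ATf-TH_\varepsilon f\|\le C\varepsilon\tau^2\|f\|_K,\qquad\|(A-I)Jf+\varepsilon J\Delta_0f\|\le C\varepsilon\tau\|f\|_K .$$

*Moreover, $\|(A-I)\chi\|\le C\varepsilon\tau^4$.*

*Proof.* Starting from $U_\delta$, the walk stays in $\{\chi=1\}$ for one step, except with probability $O(e^{-c/\varepsilon})$. On $U_\delta$, the three bounds thus follow from Eq. **14**, Lemma 2(c), and Eq. **13**.

Now let $F$ vanish outside $U_{3\delta}$, with $|F|_2\le1$. On $U_{4\delta}\setminus U_\delta$, Lemma 2(b) gives $|AF-F|\le C(1-\kappa)+C\varepsilon\le C\varepsilon/\tau^2$, and this set has measure $O(e^{-c/\tau^2})$. Outside $U_{4\delta}$, reversibility and Lemma 2(a) give

$$\int_{U_{4\delta}^c}(AF)^2d\nu\le\int_{U_{3\delta}}A\mathbf 1_{U_{4\delta}^c}\,d\nu\le Ce^{-c/\varepsilon}.$$

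Hence $(A-I)F$ has norm $O(\varepsilon\tau^4)$ on $U_\delta^c$. The remaining terms, $T(H_\varepsilon f-f)$ and $\varepsilon J\Delta_0f$, are pointwise $O(\varepsilon\|f\|_K)$ and vanish outside $U_{3\delta}$. They are handled by Eq. **13**. ∎

## Confinement by Hypercontractivity

Far from $\mathcal M$, the nearest point need not be unique and the expansions above fail. We must exclude slowly decaying modes in that region, with constants independent of $n$ and of the relative sizes of $\varepsilon$ and $\tau$.

We use Nelson's theorem (16) in the following form. If $X_1,X_2$ are jointly Gaussian and centered, each with covariance $\rho I$ and with cross-covariance $\kappa\rho I$, then

$$\mathbb E[F(X_1)F(X_2)]\le\big(\mathbb E|F(X_1)|^{1+\kappa}\big)^{2/(1+\kappa)} .$$

**Lemma 4.** *Let $B=U_\delta^c$. For all $u\in L^2(\nu)$,*

$$\|\mathbf 1_Bu\|^2\le C\tau^2\mathcal E(u)+C\tau^{1/5}\|u\|^2 .$$

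*Proof.* Put $\beta=1/r-1/\tau^2=\varepsilon/(r\tau^2)$ and $\eta=\tau^{2/5}\ge\varepsilon^{1/5}$. Note that $\beta\ge\varepsilon$ and $\beta\rho=(1-\kappa)/(1+\kappa)$.

*A comparable weight.* We first claim that

$$-\log w(x)-D(x)/r\le1+\beta\eta\,(1+N(x)).\qquad\textbf{[15]}$$

If $s\le\varepsilon^{3/4}$, then $\tau^2\le3\varepsilon^{1/2}$ and $\varepsilon/S=\beta s\tau^2/\varepsilon\le3\beta s\varepsilon^{-1/2}$. The right side of Eq. **8** is then at most $C\beta\varepsilon^{1/4}\log(1/\varepsilon)(1+N(x))$.

If $s>\varepsilon^{3/4}$, then $\varepsilon/S\le\varepsilon^{1/4}$. Using $\log y\le\log(1/\varepsilon)+\varepsilon y$, we bound the same quantity by

$$C\varepsilon^{1/4}\log(1/\varepsilon)+C\varepsilon^{5/4}(1+N(x)).$$

In both cases Eq. **15** follows for small $\varepsilon$.

Let $\tilde w=\max\{w,e^{-D/r-\beta\eta(1+N)}\}$. Then $w\le\tilde w\le ew$ and $\tilde w\le e^{-D/r}$. Replacing $w$ by $\tilde w$ in Eq. **3** changes the measure $w\,G_\varepsilon w\,dx$ and the form $\mathcal E$ by factors between 1 and $e^2$. It suffices to prove the lemma for $\tilde w$. For the rest of this proof, $A$, $\mathcal E$, and $d\nu=\tilde w\,G_\varepsilon\tilde w\,dx$ refer to that weight.

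Use $D(y)\le|y-\theta(x)|^2/2$, then Eq. **9** with $a=\theta(x)$, and then Jensen's inequality. This gives

$$\frac{G_\varepsilon\tilde w}{\tilde w}\ge\kappa^{n/2}\exp\Big(\beta\big(D-C_1\eta(1+\ell)\big)\Big).\qquad\textbf{[16]}$$

*The hypercontractive bound.* Take $(X_1,X_2)$ with density proportional to $e^{-|x|^2/2r}k_\varepsilon(x,y)e^{-|y|^2/2r}$. This pair satisfies the hypotheses of Nelson's theorem. Apply the theorem to $F=\psi e^{|x|^2/2r}$. Since $(1+\kappa)/r=1/\rho$, the Gaussian factors cancel, and

$$\int\psi\,G_\varepsilon\psi\,dx\le\kappa^{n/2}(2\pi\rho)^{-n\beta\rho/2}\,\|\psi\|_{L^{1+\kappa}(dx)}^2 .$$

For any function $W$, Hölder's inequality gives

$$\|\psi\|_{L^{1+\kappa}(dx)}^2\le\int\psi^2e^{\beta W}dx\,\Big(\int_{\psi\ne0}e^{-W/\rho}dx\Big)^{\beta\rho}.$$

Choose $\psi=\tilde wu$ and $W=D-C_1\eta(1+\ell)-c_0\mathbf 1_B$, where $c_0=\delta^2/16\Lambda^2$. By Eq. **16**,

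$$\langle u,Au\rangle\le\mathcal J(\{u\ne0\})^{\beta\rho}\int u^2e^{-\beta c_0\mathbf 1_B}d\nu,\qquad\mathcal J(E)=(2\pi\rho)^{-n/2}\int_Ee^{-W/\rho}dx.\qquad\textbf{[17]}$$

We estimate $\mathcal J$ in the coordinates $(\theta,z)$. The factor $(2\pi\rho)^{-(n-d)/2}$ is exactly the normalization of $\gamma_a$, so the ambient dimension disappears. This gives $\mathcal J(B^c)\le C\rho^{-d/2}e^{C\eta/\rho}$. For $N(z)\ge\delta$ and small $\tau$,

$$C_1\eta(1+N(z))+c_0+\rho d\log(1+N(z))\le\frac{N(z)^2}{4\Lambda^2}-2c_0 .$$

Eq. **4** therefore gives $\mathcal J(B)\le C\rho^{-d/2}e^{-2c_0/\rho}\le1$. Since $\rho\log(1/\rho)\le\eta$, we also have $\mathcal J(\mathbb R^n)\le e^{C\eta/\rho}$.

*Conclusion.* Applying Eq. **17** to $u$ and to $\mathbf 1_Bu$, we obtain

$$(1-e^{-\beta c_0})\|\mathbf 1_Bu\|^2\le\varepsilon\mathcal E(u)+C\beta\eta\|u\|^2,\qquad\langle\mathbf 1_Bu,A\mathbf 1_Bu\rangle\le e^{-\beta c_0}\|\mathbf 1_Bu\|^2 .$$

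If $\beta\le\eta^{-1/2}$, the first inequality proves the lemma, because $1-e^{-\beta c_0}\ge c\beta/(1+\beta)$ and $\varepsilon+\varepsilon/\beta\le2\tau^2$.

If $\beta>\eta^{-1/2}$, write $\|\mathbf 1_Bu\|^2=\langle\mathbf 1_Bu,(I-A)u\rangle+\langle\mathbf 1_Bu,Au\rangle$. The second inequality and the Cauchy–Schwarz inequality for the nonnegative operators $I-A$ and $A$ give

$$\|\mathbf 1_Bu\|\le\sqrt{\varepsilon\mathcal E(u)}+e^{-\beta c_0/2}\|u\|,$$

which again suffices. ∎

Take $u=1-\chi$ in Lemma 4. Since $\mathcal E(\chi)\le C\tau^4$ by Lemma 3, we get $\|1-\chi\|^2\le C\tau^6$. Together with Eq. **13**, this yields

$$\nu(U_\delta^c)\le C\tau^6,\qquad\nu(\mathbb R^n)=\operatorname{vol}\mathcal M+O(\tau^2).\qquad\textbf{[18]}$$

The two normalizations of $\nu$ thus differ by a factor $1+O(\tau^2)$.

## Convergence of the Semigroup

**Functions of Bounded Energy.** We next show that a function of bounded energy is close to the lift of a function on $\mathcal M$.

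**Lemma 5.** *If $u$ is a bounded function with $\|u\|^2+\mathcal E(u)\le1$, there is a function $f$ on $\mathcal M$ with $\|f\|_1\le C$ and $\|u-Jf\|\le C\tau^{1/10}$.*

*Proof.* Differentiating Eq. **3** gives $\nabla Au(x)=\varepsilon^{-1}\operatorname{Cov}_x(u(Y),Y)$. By Lemma 2(a),

$$|\nabla Au|^2\le C\varepsilon^{-1}\operatorname{Var}_xu(Y)\quad\text{on }U_{4\delta}.$$

The $\nu$-integral of this variance is $\|u\|^2-\|Au\|^2\le2\varepsilon\mathcal E(u)$. Hence

$$\int_{U_{4\delta}}\big(|Au|^2+|\nabla Au|^2\big)\,d\nu\le C.$$

On the normal bundle, let $\psi(a,z)=(\chi Au)(a+z)$ for $N(z)<3\delta$, and let $\psi=0$ otherwise. Define

$$f(a)=\mathbb E\,\psi(a,\sqrt\rho\,P_a^\perp\xi).$$

The derivative of $P_a^\perp\xi$ in $a$ has length at most $CN(\xi)$. Differentiating under the expectation and using Cauchy–Schwarz, we find

$$|f(a)|^2+|\nabla f(a)|^2\le C\int_{N(z)<3\delta}\big(|Au|^2+|\nabla Au|^2\big)(a+z)\,\gamma_a(dz).$$

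By Lemma 2(d), $\|f\|_1\le C$. The Gaussian Poincaré inequality on each fiber, $\operatorname{Var}_{\gamma_a}\psi\le\rho\int|\nabla_z\psi|^2d\gamma_a$, gives $\|\chi^2Au-Jf\|\le C\tau$. Finally,

$$u-\chi^2Au=(1-\chi^2)u+\chi^2(u-Au).$$

The first term is $O(\tau^{1/10})$ by Lemma 4, and $\|u-Au\|^2\le\varepsilon\mathcal E(u)$. ∎

**Proof of Theorem 1.** *The $L^2$ bound in part (iii).* Constants are reproduced exactly, so we may assume that $f$ has mean zero. Then $\|H_tf\|_K\le e^{-\lambda_1t}\|f\|_K$. As in refs. 1 and 7, we iterate the one-step estimate:

$$A^mTf-TH_{m\varepsilon}f=\sum_{k<m}A^{m-1-k}(AT-TH_\varepsilon)H_{k\varepsilon}f.$$

By Lemma 3, the sum has norm at most $C\tau^2\|f\|_K$, uniformly in $m$. By Eq. **18**, both $Tf$ and $Jf$ are within $C\tau^2\|f\|_K$ of $f\circ\theta$. This proves the bound.

*Part (i).* Set $L_m=JH_{m\varepsilon}J^*$ and $R_m=A^m-L_m$. The bound just proved and Eq. **13** give

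$$\|R_mJf\|\le C\tau^2\|f\|_K\quad\text{for all }m.\qquad\textbf{[19]}$$

Fix $t_1>0$, allow constants to depend on it, and suppose $m\varepsilon,k\varepsilon\ge t_1$. The operator $H_{t_1}$ maps $L^2$ boundedly into the space with norm $\|\cdot\|_K$. Hence $R_mL_k=O(\tau^2)$, and by taking adjoints $L_mR_k=O(\tau^2)$. Also $L_mL_k=L_{m+k}+O(\tau^2)$. Therefore

$$R_{m+k}=R_mA^k+O(\tau^2)=R_mR_k+O(\tau^2).\qquad\textbf{[20]}$$

Let $u$ be bounded, with $\|u\|=1$. The spectral theorem gives $\mathcal E(A^ku)\le1/(2k\varepsilon)$. By Lemma 5, $A^ku=Jf+O(\tau^{1/10})$ with $\|f\|_1\le C$. Truncate $f$ to the spectral range $1+\Delta_0\le\tau^{-2/K}$. This changes $f$ by $O(\tau^{1/K})$ in $L^2$ and leaves a function with $\|\cdot\|_K\le C/\tau$. Eq. **19** now gives $\|R_mA^k\|\le C\tau^{1/K}$. By Eq. **20**, we conclude that

$$\|R_m\|\le C\tau^{1/K}\quad\text{whenever }m\varepsilon\ge3t_1\text{ and }\varepsilon\le t_1 .$$

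This weak rate improves itself. Take $t_1=t_0/12K$. If $\varepsilon>t_1$, part (i) is trivial. Otherwise, split any $m$ with $m\varepsilon\ge t_0$ into $2K$ integers, each at least $3t_1/\varepsilon$. Repeated use of Eq. **20** gives

$$\|R_m\|\le(C\tau^{1/K})^{2K}+C\tau^2\le C\tau^2.$$

The kernel of $L_m$ is $\chi(x)\chi(y)h_t(\theta(x),\theta(y))$, and $h_t\le C(t_0)$. By Eq. **18**, $\|L_m-\widehat H_t\|\le C\tau^2$. This proves part (i).

*Part (ii).* Choose $m$ with $1\le m\varepsilon\le2$. The nonzero eigenvalues of $L_m$ are those of $(J^*J)^{1/2}H_t(J^*J)^{1/2}=H_t+O(\tau^2)$. The min–max principle gives

$$|e^{-t\lambda_j^{\varepsilon,\sigma}}-e^{-t\lambda_j}|\le C\tau^2,$$

and the eigenvalue bound follows. By the $L^2$ bound in part (iii), $\|(A^m-e^{-t\lambda_j})(\phi_j\circ\theta)\|\le C_j\tau^2$. The eigenvalues of $A^m$ with $\lambda_i\ne\lambda_j$ stay at distance at least $c_j$ from $e^{-t\lambda_j}$. The spectral theorem then gives the eigenfunction bound.

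*The pointwise bound in part (iii).* Start the walk $(Y_k)$ at $x\in U_{2\delta}$, and let $k_*$ be its first exit time from $U_{3\delta}$. Put $a_k=\mathbb E[\ell(Y_k)^2\mathbf 1_{k<k_*}]$. Lemma 2(b), applied to $\min\{\ell^2,25\delta^2\}$, gives $a_{k+1}\le\kappa a_k+C\varepsilon$. Since $1-\kappa=\varepsilon/\tau^2$,

$$\varepsilon\sum_{k<m}(a_k+\tau^2)\le C(1+t)\tau^2.\qquad\textbf{[21]}$$

We also have

$$A(1-\chi)\le1-\chi+C\varepsilon(\ell^2+\tau^2)\quad\text{on }U_{3\delta}.$$

On $U_\delta$ this follows from Lemma 2(a). On the rest of $U_{3\delta}$ it follows from Lemma 2(b), because $\chi(x')\ge\chi(x)$ and $\ell\ge\delta$. Summing up to time $\min\{k_*,m\}$ and using Eq. **21**, we get $\mathbb P(k_*\le m)\le C(1+t)\tau^2$.

Now sum the expected increments of $(H_{(m-k)\varepsilon}f)^\sharp(Y_k)$ up to the same time. By Eqs. **14** and **21**, the total is $O((1+t)\tau^2\|f\|_K)$. Removing the stopping and the correctors costs the same amount. What remains is $\mathbb Ef(\theta(Y_m))-H_tf(\theta(x))$, as required. ∎

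## Optimality of the Threshold and of the Rate

**Proof of Theorem 2.** Constants may now depend on $n$ and $r_0$. The case $r_0=0$ follows from Theorem 1, as do the implications from (a) to (b) and (c).

Suppose $r_0>0$. Then $r\to r_0$ and $s\ge c\sqrt\varepsilon$. By Eq. **8**, both $w$ and $G_\varepsilon w$ converge locally uniformly to $w_0=e^{-D/r_0}$, where $w_0=1$ if $r_0=\infty$. Normalize $d\nu=w\,G_\varepsilon w\,dx$. Then

$$\mathcal E(u)=\frac12\int\mathbb E\Big[\Big(\frac{u(x+\sqrt\varepsilon\xi)-u(x)}{\sqrt\varepsilon}\Big)^2w(x)\,w(x+\sqrt\varepsilon\xi)\Big]dx.\qquad\textbf{[22]}$$

*Upper bound.* For $u\in C_c^\infty(\mathbb R^n)$, dominated convergence gives

$$\|u\|^2\to\int u^2w_0^2,\qquad\mathcal E(u)\to\frac12\int|\nabla u|^2w_0^2.$$

Let $\mu_j$ be the min–max values of the limiting Rayleigh quotient. Then $\limsup\lambda_j^{\varepsilon,\sigma}\le\mu_j$. For $r_0=\infty$, dilation shows that $\mu_j=0$. For $r_0<\infty$, the $\mu_j$ are the eigenvalues of the operator in the statement, whose spectrum is discrete because $\nabla D=x+O(1)$.

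*Lower bound for $r_0<\infty$.* We use a compactness argument of the type in ref. 18. Suppose $\|u_\varepsilon\|^2+\mathcal E(u_\varepsilon)\le C$. For a compactly supported smooth cutoff $\vartheta$, the local lower bound on $w$ and Plancherel's theorem give

$$\int\varepsilon^{-1}\big(1-e^{-\varepsilon|k|^2/2}\big)\,|\widehat{\vartheta u_\varepsilon}(k)|^2dk\le C_\vartheta .$$

Hence a subsequence converges in $L^2_{\rm loc}$ to some $u$.

No mass escapes to infinity. Indeed, $s>\varepsilon^{3/4}$ and $\beta/\varepsilon\to r_0^{-2}$, so the derivation of Eqs. **15** and **16** still applies. It gives $G_\varepsilon\tilde w/\tilde w\ge e^{\varepsilon(cD-C)}$. Since $G_\varepsilon$ is a contraction of $L^2(dx)$, the form and measure built from $\tilde w$ satisfy

$$\varepsilon\tilde{\mathcal E}(u_\varepsilon)\ge\int u_\varepsilon^2\big(1-e^{-\varepsilon(cD-C)}\big)\,d\tilde\nu .$$

Thus $\limsup_\varepsilon\int_{D>R}u_\varepsilon^2\,d\nu\le C/R$ for large $R$, and norms and inner products pass to the limit.

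The difference quotients in Eq. **22** are locally bounded in $L^2(dx\,d\xi)$, and they converge to $\xi\cdot\nabla u$ in distributions. By weak lower semicontinuity,

$$\frac12\int|\nabla u|^2w_0^2\le\liminf\mathcal E(u_\varepsilon).$$

Apply this to the first $j+1$ eigenfunctions of $A$ and their linear combinations. Since $C_c^\infty$ is dense in the weighted Sobolev space, we obtain $\mu_j\le\liminf\lambda_j^{\varepsilon,\sigma}$.

*Necessity of (a).* If (a) fails, pass to a subsequence with $r_0>0$. Test functions supported in a fixed cube give $\mu_j\le Cj^{2/n}$ for $j\ge1$. Weyl's law gives $\lambda_j\ge cj^{2/d}$, and $n>d$ because $\mathcal M$ is closed. Hence (b) fails for large $j$.

For (c), take $u(a+z)=\vartheta(|z|^2)(e\cdot z)/g(a,z)$. Here $\vartheta$ is a bump supported near 0, and $e$ is a unit vector normal to $\mathcal M$ at some point. This $u$ is a nonzero element of $C_c^\infty$. By oddness in $z$, it is orthogonal in $L^2(w_0^2dx)$ to every function of $\theta$. The factor that rescales $\nu$ to mass $\operatorname{vol}\mathcal M$ stays bounded, so $\langle u,\widehat H_tu\rangle/\|u\|^2\to0$. On the other hand, Jensen's inequality gives

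$$\frac{\langle u,A^mu\rangle}{\|u\|^2}\ge\Big(1-\varepsilon\frac{\mathcal E(u)}{\|u\|^2}\Big)^m ,$$

which stays bounded away from zero for $m=\lfloor t/\varepsilon\rfloor$. Hence (c) fails. ∎

**Proof of Proposition 3.** Identify $\mathbb R^2$ with $\mathbb C$, and let $u=\chi\theta$ be the lift of the first Fourier mode. Put $\mathcal L=(I-A)/\varepsilon$ and $\mu=(1-\exp(-\varepsilon\lambda_1^{\varepsilon,\sigma}))/\varepsilon$.

The operator $A$ is real and commutes with rotations, so it preserves each Fourier sector. By Theorem 1(ii), there is then a function $\psi$ with $\mathcal L\psi=\mu\psi$ and $\|u-\psi\|=O(\tau^2)$, and $\mu=\frac12+O(\tau^2)$. Lemma 3 gives $\|(\mathcal L-\mu)u\|=O(\tau)$. Therefore

$$\langle u,(\mathcal L-\mu)u\rangle=\langle u-\psi,(\mathcal L-\mu)u\rangle=O(\tau^3).$$

Let $\varphi$ be the angle between successive positions $x,y$ of the stationary walk. Then

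$$|u(x)-u(y)|^2=(\chi(x)-\chi(y))^2+2\chi(x)\chi(y)(1-\cos\varphi).$$

Since $\mathcal E(\chi)=O(\tau^4)$, it follows that $\mu=\varepsilon^{-1}\mathbb E'(1-\cos\varphi)+O(\tau^3)$. Here $\mathbb E'$ refers to the law of $(x,y)$ reweighted by $\chi(x)\chi(y)$.

Write the two radii as $1+z_1$ and $1+z_2$, and let $\Pi$ be their product. Given the radii, $\varphi$ has density proportional to $e^{-\Pi(1-\cos\varphi)/\varepsilon}$. By Laplace's method, its normalizing integral is $(2\pi\varepsilon/\Pi)^{1/2}(1+O(\varepsilon))$, and the conditional mean of $1-\cos\varphi$ is

$$\frac{\varepsilon}{2\Pi}+\frac{\varepsilon^2}{8\Pi^2}+O(\varepsilon^3).$$

Now use Lemma 1 and the area element $\Pi\,dz_1dz_2$. Relative to a centered Gaussian pair with variances $\rho$ and correlation $\kappa$, the law of $(z_1,z_2)$ has density proportional to $\chi(x)\chi(y)\Pi^{1/2}(1+O(\tau^2))$. Expanding to second order,

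$$\mathbb E'(\Pi^{-1}-1)=\mathbb E\Big[z_1^2+z_1z_2+z_2^2-\tfrac12(z_1+z_2)^2\Big]+O(\tau^3)=\rho+O(\tau^3).$$

Hence $\mu=\frac12+\frac\rho2+\frac\varepsilon8+O(\tau^3)$. The formula follows from $\lambda_1^{\varepsilon,\sigma}=\mu+\varepsilon\mu^2/2+O(\varepsilon^2)$.

By rotation invariance, the nonzero eigenvalues of $\widehat H_t$ are exactly $e^{-t\lambda_j}$. The min–max principle thus gives $\|A^m-\widehat H_t\|\ge c\tau^2$ for small $\tau$ and $1\le t\le2$. ∎

## Summary

We extended the heat kernel approximation of ref. 1 to data with isotropic Gaussian noise, and strengthened it to an operator-norm estimate with the optimal error $O(\varepsilon+\sigma^4/\varepsilon)$. The estimate is uniform in the ambient dimension and for times bounded away from zero. For a given small noise level, the bound is minimized by $\varepsilon$ of order $\sigma^2$. The Laplace–Beltrami spectrum is recovered exactly when $\sigma^4\ll\varepsilon\ll1$.

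Our results assume a Gaussian kernel and a manifold without boundary, whereas ref. 1 also considers other radial kernels and Neumann conditions. Like the theorem of ref. 1, they concern the integral operator. When $\sigma^2\gg\varepsilon$, the reversible measure lies much farther from the manifold than the data do. We have not determined how many samples are needed to observe that regime.

1. Coifman, R. R., Lafon, S., Lee, A. B., Maggioni, M., Nadler, B., Warner, F. & Zucker, S. W. (2005) *Proc. Natl. Acad. Sci. USA* **102,** 7426–7431.
2. Coifman, R. R. & Lafon, S. (2006) *Appl. Comput. Harmon. Anal.* **21,** 5–30.
3. Singer, A. (2006) *Appl. Comput. Harmon. Anal.* **21,** 128–134.
4. Wormell, C. L. & Reich, S. (2021) *SIAM J. Numer. Anal.* **59,** 1687–1734.
5. Dunson, D. B., Wu, H.-T. & Wu, N. (2021) *Appl. Comput. Harmon. Anal.* **55,** 282–336.
6. Lebeau, G. & Michel, L. (2010) *Ann. Probab.* **38,** 277–315.
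7. Cheng, X. & Wu, N. (2026) *Learning Manifold Diffusion Semigroups from Graph Transition Matrices*, arXiv:2605.25383.
8. Ageev, D. & Aizenbud, Y. (2026) *Spectral Stability and Convergence of the Unnormalized Graph Laplacian on Noisy Point Clouds*, arXiv:2611.23573.
9. García Trillos, N., Sanz-Alonso, D. & Yang, R. (2019) *J. Mach. Learn. Res.* **20** (136), 1–37.
10. El Karoui, N. & Wu, H.-T. (2016) *Ann. Statist.* **44,** 346–372.
11. Landa, B. & Cheng, X. (2022) *Robust Inference of Manifold Density and Geometry by Doubly Stochastic Scaling*, arXiv:2209.08004.
12. Kokot, A., Murad, O.-V. & Meilă, M. (2025) *Proc. Mach. Learn. Res.* **267,** 31158–31181.
13. Chen, J., Li, R. & Yao, Z. (2026) *Estimation of Riemannian Quantities from Noisy Data via Density Derivatives*, arXiv:2603.27171.
14. Katzenberger, G. S. (1991) *Ann. Probab.* **19,** 1587–1628.
15. Bensoussan, A., Lions, J.-L. & Papanicolaou, G. (1978) *Asymptotic Analysis for Periodic Structures* (North-Holland, Amsterdam).
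16. Nelson, E. (1973) *J. Funct. Anal.* **12,** 211–227.
17. Federbush, P. (1969) *J. Math. Phys.* **10,** 50–52.
18. Bourgain, J., Brezis, H. & Mironescu, P. (2001) in *Optimal Control and Partial Differential Equations* (IOS, Amsterdam), pp. 439–455.
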